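# THE INFORMATION COST OF RISK CONTROL WITH FURTHER VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that cannot yet certify a claim can often pay to check it further. We ask how many bits a representation needs to support this choice when risk budgets are specified after encoding. Without the option to check, preserving the risk frontier within $\varepsilon$ takes $O(\log(1/\varepsilon))$ bits for any fixed number $m$ of error groups. We add a stream of optional evidence, sold at a fixed and sufficiently small price per round, and determine the worst-case cost over known sources with posteriors in a fixed regular region. One shared budget still costs $\Theta(\log(1/\varepsilon))$ bits. Two separate budgets cost $\Theta(\varepsilon^{-1/2})$ bits, even with a single optional round. For every fixed $m\ge2$ and number of rounds $H\ge1$, the cost is $\varepsilon^{-\gamma_H(m)}$ up to logarithmic factors, with an explicit exponent. With no bound on the number of rounds, the exponent is $\min\{(m-1)/2,\,2\}$. The polynomial lower bounds allow randomized encoders and hold for sources on which every input has the same initial posterior.

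## 1 INTRODUCTION

Withholding a claim is rarely the only alternative to certifying it. A fact checker can retrieve another document, and a clinician can order another test. Whether the check is worth its price depends on what it might reveal and on how strictly false certification is limited. If those limits arrive after the input has been compressed, the representation must support the right choice under all of them.

*The Information Cost of Asymmetric Risk Control* (Anonymous, 2026) studies this problem when the decision is immediate. For regular sources with severe errors divided into $m$ groups, it shows that $M$ messages preserve the risk frontier with optimal error $\Theta(M^{-2/m})$. The cost is therefore $(m/2)\log_2(1/\varepsilon)+O(1)$ bits, and splitting one budget into two doubles it. That paper motivates withholding partly by the chance to verify later, but its model has no such action.

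We show that adding this action turns the factor of two into an exponential gap. Under a shared budget, logarithmically many bits suffice however long verification may last. Under two budgets on the same errors, one optional check raises the worst-case cost to order $\varepsilon^{-1/2}$ bits, provided its fixed price is small enough. The message must describe the set of risk penalties at which checking pays. For one penalty this set is an interval. For two it is bounded by curves, whose shapes record the possible outcomes of the check.

Under the same price condition, we determine the worst-case exponent for every number of groups and rounds. With two groups, later rounds leave the order of the cost unchanged. With three or more, each round strictly raises the exponent. When the number of rounds is unrestricted, the exponent stops growing at five groups.

## 2 RELATED WORK

**Representations for later constraints** are the subject of constrained omniprediction (Hu et al., 2023). Varshney & Varshney (2008) quantize priors according to decision loss. Our closest predecessor is Anonymous (2026), from which we take the error events, the frontier criterion and the duality argument. There, the posterior is a finite-dimensional sufficient statistic. With further verification it is no longer sufficient.

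**Sequential decisions** depend on the value of information (Howard, 1966). The convexity of Bayes stopping regions goes back to Arrow, Blackwell & Girshick (1949), and we use its analogue in the space of penalties. Peale et al. (2026) use higher-order uncertainty to build routers that adapt to new losses. We ask how long a message must be to support this kind of adaptation under exact risk budgets.

**Metric entropy** supplies our main tools. Lipschitz convex functions of $d$ variables have entropy exponent $d/2$ (Bronshtein, 1976). Mixtures of hinge functions have $L^2$ entropy exponent $2d/(d+3)$ (Siegel & Xu, 2024), an exponent that also appears in the approximation of zonoids (Matoušek, 1996). Our one-round exponent is this number with $d=m-1$. Repeated averaging and maximization resemble the deep variation spaces of Nakhleh & Nowak (2026), whose entropy bounds have exponents $2d/(d+3)$ and $2$. Those results concern function values. We need zero sets of functions built from positive weights under a martingale constraint, and lower bounds on average decision loss.

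## 3 PROBLEM SETUP

### 3.1 Certification with Further Verification

The labels are $\{1,\dots,k,S\}$. A posterior is a vector $w\in\mathbb R^k$ listing the probabilities of the first $k$ labels. The system *certifies* by predicting $S$ and *withholds* by predicting $1$. Certifying lowers the error probability by $\Delta(w)=1-\sum_iw_i-w_1$.

**Assumption 3.1 (Posterior region).** The set $K\subset\mathbb R^k$ is compact and convex with nonempty interior. On $K$, all coordinates are positive, $w_1>w_i$ for $i>1$, and $\Delta>0$.

This is the region used by Anonymous (2026). On it, withholding dominates predicting any of the labels $2,\dots,k$.

An *$H$-round source* $\mathsf P$ is a known law of $(Y,X_0,\dots,X_H)$ on standard Borel spaces whose posteriors $W_j=(\Pr(Y=i\mid X_{0:j}))_{i\le k}$ lie in $K$. In round $j$, a policy certifies, withholds, or, if $j<H$, pays a price $\kappa\in(0,1]$ to move to round $j+1$. Policies may randomize. Let $\tau$ be the last round and $A$ the final prediction. For a partition $\mathcal G=\{G_1,\dots,G_m\}$ of $\{1,\dots,k\}$ with membership matrix $B$, the risks are

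$$R_0=\Pr(A\ne Y)+\kappa\,\mathbb E\tau,\qquad R_g=\Pr(Y\in G_g,\ A=S).$$

### 3.2 Messages Fixed Before the Budgets

**Definition 3.2 (Encoder).** In round $j$, an encoder produces $Z_j\in\{1,\dots,M\}$ from $X_{0:j}$ and private randomness. It may depend on the source and the partition, but not on the budget.

A compressed policy sees the budget and $Z_{0:j}$. A full-information policy sees the budget and $X_{0:j}$. If the budget were known at encoding time, three messages would suffice, since the encoder could name the action.

### 3.3 The Cost of Preserving the Frontier

For $I\in\{X,Z\}$ and $\alpha\in[0,1]^m$, let $F_I(\alpha)$ be the infimum of $R_0$ over policies based on $I$ that satisfy $R_g\le\alpha_g$ for every $g$. The frontier error is

$$D(Z)=\sup_\alpha\,\{F_Z(\alpha)-F_X(\alpha)\}.$$

**Definition 3.3 (Information cost).** Let $\mathcal B^{\mathcal G}(\mathsf P,\varepsilon)$ be the least value of $\log_2M$ among encoders with $D(Z)\le\varepsilon$. Let $\mathcal B_H^{\mathcal G}(\varepsilon)$ be its supremum over $H$-round sources, and put $\mathcal B_\infty^{\mathcal G}=\sup_H\mathcal B_H^{\mathcal G}$.

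All asymptotics are for $\varepsilon\downarrow0$. Constants may depend on $K$, $\mathcal G$, $\kappa$ and a fixed finite $H$. The notation $\widetilde\Theta$ also hides powers of $\log(1/\varepsilon)$.

## 4 THEORY: THE INFORMATION COST OF FURTHER VERIFICATION

We begin with two errors, then give the general law and its limit for long verification. Assumption 3.1 holds throughout. The constant $\kappa_0>0$ below depends only on $K$, and the upper bounds hold for every $\kappa\in(0,1]$. Proofs are in Appendices A–C.

### 4.1 One Shared Budget versus Two

Take $k=2$, so that a claim is unsupported, partially supported or supported. The two kinds of overclaim either share a budget or have one each.

**Corollary 4.1 (An exponential separation).** *Let $\kappa\le\kappa_0$. Uniformly over all sources and all numbers of rounds,*

$$\mathcal B^{\rm merged}(\mathsf P,\varepsilon)=O(\log(1/\varepsilon)),\qquad \mathcal B^{\rm split}(\mathsf P,\varepsilon)=O(\varepsilon^{-1/2}).$$

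*There is a fixed one-round source with constant $W_0$ for which*

$$\mathcal B^{\rm split}(\mathsf P,\varepsilon)=\Omega\big(\varepsilon^{-1/2}/\log(1/\varepsilon)\big).$$

On this source, even an exact report of the initial posterior carries no information. The first message is long because it must describe what the check could reveal.

### 4.2 Any Number of Groups and Rounds

For $m\ge2$, put $d=m-1$ and define

$$\gamma_H(m)=\frac{2d}{d+p_H},\qquad p_1=3,\qquad 
p_{h+1}=\begin{cases}3-2/p_h,&d=2,\\[2pt] 4p_h/(d+p_h),&d\ne2.\end{cases}\tag{1}$$

**Theorem 4.2 (Information cost with verification).** *Let $\kappa\le\kappa_0$ and fix $H\ge1$. For every partition into $m$ groups,*

$$\mathcal B^{\mathcal G}_H(\varepsilon)=
\begin{cases}\Theta(\log(1/\varepsilon)),&m=1,\\ \Theta(\varepsilon^{-1/2}),&m=2,\\ \widetilde\Theta(\varepsilon^{-\gamma_H(m)}),&m\ge3.\end{cases}$$

*Deterministic encoders attain the upper bounds. The lower bounds hold for randomized encoders, even if only the first message is limited in size. Moreover, a single $H$-round source with constant $W_0$ has cost $\widetilde\Theta(\varepsilon^{-\gamma_H(m)})$ for all partitions with $m\ge2$.*

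The first exponents are as follows.

| Groups | $H=1$ | $H=2$ | $H=3$ | $H\to\infty$ |
|---|---|---|---|---|
| 2 | 1/2 | 1/2 | 1/2 | 1/2 |
| 3 | 4/5 | 12/13 | 28/29 | 1 |
| 4 | 1 | 6/5 | 30/23 | 3/2 |
| 5 | 8/7 | 7/5 | 20/13 | 2 |

For $H=0$, rounding $W_0$ takes $O(\log(1/\varepsilon))$ bits on every source. Passing to the worst source therefore cannot explain the polynomial costs. They come from the option to verify.

### 4.3 When Verification Can Continue Indefinitely

For $m\ge3$, the sequence $p_h$ decreases strictly. Its limit is $2$ if $d=2$, is $1$ if $d=3$, and is $0$ if $d\ge4$. The limiting exponent also governs an unrestricted horizon.

**Theorem 4.3 (No bound on the number of rounds).** *Let $\kappa\le\kappa_0$. Then $\mathcal B^{\mathcal G}_\infty(\varepsilon)$ is $\Theta(\log(1/\varepsilon))$ for $m=1$ and $\Theta(\varepsilon^{-1/2})$ for $m=2$. For every $m\ge2$,*

$$\mathcal B^{\mathcal G}_\infty(\varepsilon)=\varepsilon^{-\min\{(m-1)/2,\ 2\}+o(1)}.$$

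### 4.4 What the Message Must Retain

Duality replaces budgets by penalties $\lambda\in\mathbb R_+^m$. At a given history, verification is optimal between two surfaces of dimension $m-1$, each bounding a convex set. On one surface it ties with certifying, and on the other with withholding. Appendix A shows that describing these surfaces is enough. For $m=1$ they are two numbers.

Each further round averages and maximizes once more, which allows finer detail on the surfaces. Appendix B bounds the amount of detail. Appendix C constructs sources that attain the bound and shows that the first message must carry this detail.

## 5 DISCUSSION AND CONCLUSION

With an immediate decision, the grouping of errors changes a constant in the number of bits. With further verification, it decides whether the worst-case cost is logarithmic or polynomial in $1/\varepsilon$. A few scores per input can serve every shared budget. No fixed number of scores, each of logarithmic length, can serve separate budgets on all sources.

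The results concern known sources, one evidence stream and a fixed price. The hard sources keep many inputs close to indifference about checking, and margin or parametric assumptions may reduce the cost. We have not determined the logarithmic factors for $m\ge3$, or the cost when the deployment chooses among several kinds of check.

## REFERENCES

N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.

Anonymous. The information cost of asymmetric risk control. Submission to ICLR 2027, 2026.

K. Arrow, D. Blackwell and M. Girshick. Bayes and minimax solutions of sequential decision problems. *Econometrica* 17, 1949.

S. Arya, G. da Fonseca and D. Mount. Optimal area-sensitive bounds for polytope approximation. *SoCG*, 2012.

E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

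R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

R. Howard. Information value theory. *IEEE Trans. Systems Science and Cybernetics* 2, 1966.

L. Hu, I. Livni Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

J. Nakhleh and R. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

C. Peale, S. Devic, P. Gopalan, U. Wieder and A. Gollakota. Flexible routing via uncertainty decomposition. arXiv:2605.07805, 2026.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

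J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.* 24, 2024.

K. Varshney and L. Varshney. Quantization of prior probabilities for hypothesis testing. *IEEE Trans. Signal Processing* 56, 2008.

## A FROM FRONTIERS TO STOPPING BOUNDARIES

The letters $c,C$ denote positive constants that may change between lines. Auxiliary symbols are local to each appendix. We write $\mathcal H(\mathcal F,\Omega,a)$ for the logarithm of the least number of radius-$a$ balls that cover $\mathcal F$ in the supremum norm on $\Omega$.

### A.1 Penalties and regret

Let $L_I(\lambda)=\inf\{R_0+\sum_g\lambda_gR_g\}$, taken over policies based on $I$. Put $b=\min_{w\in K,i}w_i$ and $\Lambda=1/b$. The next proof follows Lemma A.2 of Anonymous (2026).

**Lemma A.1 (Duality).** *For every encoder, with any message alphabets,*

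$$D(Z)=\sup_{\lambda\ge0}(L_Z-L_X)(\lambda)=\sup_{\lambda\in[0,\Lambda]^m}(L_Z-L_X)(\lambda).$$

*Proof.* A policy that certifies with probability $s$ has $R_g\ge bs$ for all $g$. If it violates $\alpha$, keep each certification with probability $\theta=\min_g\alpha_g/R_g$ and withhold otherwise. The new policy is feasible and has the same $\tau$. Its risk $R_0$ rises by at most $(1-\theta)s\le\Lambda\sum_g(R_g-\alpha_g)_+$. Hence

$$F_I(\alpha)=\inf_{\text{policies}}\ \max_{\lambda\in[0,\Lambda]^m}\Big\{R_0+\sum_g\lambda_g(R_g-\alpha_g)\Big\}=\max_{\lambda\in[0,\Lambda]^m}\{L_I(\lambda)-\lambda\cdot\alpha\}.$$

The minimax theorem applies because the attainable risk vectors form a bounded convex set. Thus $D(Z)$ is at most the supremum over the box. Conversely, $L_I(\lambda)=\inf_\alpha\{F_I(\alpha)+\lambda\cdot\alpha\}$ for all $\lambda\ge0$, so $L_Z-L_X\le D(Z)$. □

For $\lambda\in\mathbb R^m$, the gain from certifying instead of withholding is $\ell_w(\lambda)=\Delta(w)-\lambda\cdot Bw$. Define

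$$V_H=(\ell_{W_H})_+,\qquad U_j=\mathbb E[V_{j+1}\mid X_{0:j}]-\kappa,\qquad V_j=\max\{0,\ell_{W_j},U_j\}.$$

In round $j$, withholding, certifying and verifying have values $0$, $\ell_{W_j}$ and $U_j$. The *regret* in that round is $V_j$ minus the value of the chosen action. Telescoping shows that every policy satisfies

$$R_0+\sum_g\lambda_gR_g-L_X(\lambda)=\mathbb E\sum_{j\le\tau}(\text{regret in round }j).\tag{2}$$

With $h$ rounds left, $U_j$ belongs to the class $\mathcal U_h$ defined by

$$\begin{aligned}
\mathcal V_0&=\{(\ell_w)_+:w\in K\},\\
\mathcal U_h&=\{\mathbb E\phi-\kappa:\phi\text{ a random element of }\mathcal V_{h-1}\},\\
\mathcal V_h&=\{\max(\phi,U):\phi\in\mathcal V_0,\ U\in\mathcal U_h\}.
\end{aligned}\tag{3}$$

These functions are convex and $1$-Lipschitz. Their slopes along $\mathbf 1=(1,\dots,1)$ lie in $[-1,0]$.

### A.2 Two boundaries suffice

Write $\lambda=(x,0)+t\mathbf 1$ with $x\in\mathbb X=[-\Lambda,\Lambda]^d$. Choose $T\ge\Lambda$ so that $\ell_w(x,-T)\ge1$ and $\ell_w(x,T)\le-1$ for all $w\in K$ and $x\in\mathbb X$. Since $W_j$ is a martingale, backward induction gives

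$$U_j(x,-T)=\ell_{W_j}(x,-T)-\kappa,\qquad U_j(x,T)=-\kappa.$$

Let $G$ be $U_j$ or $U_j-\ell_{W_j}$. As a function of $t\in[-T,T]$, it is convex and $1$-Lipschitz. It equals $-\kappa$ at one endpoint and is nonnegative at the other. It therefore has a unique zero $\beta(x)$. Comparison with the chord to the negative endpoint gives

$$s_0|t-\beta(x)|\le|G(x,t)|\le|t-\beta(x)|,\qquad s_0=\kappa/(2T).\tag{4}$$

Because $\{G\le0\}$ is convex, $\beta$ is convex for the first choice of $G$ and concave for the second. By (4), it is $(2/s_0)$-Lipschitz. We call these two functions the *boundaries* of the history.

**Lemma A.2 (Boundary encoder).** *Suppose each message determines $W_j$ and both boundaries within $\delta\le\kappa/4$ in the supremum norm. Then $D(Z)\le C\delta$, with $C$ independent of $H$.*

*Proof.* We may assume $\delta$ is small. Fix $\lambda\in[0,\Lambda]^m$. Verify when the reported boundaries indicate that both functions $G$ are positive. Otherwise, and in the last round, certify exactly when the reported $\ell_{W_j}$ is positive. By (4), a sign can be wrong only when $|G|\le\delta$. Each round therefore has regret at most $C\delta$.

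Relative to withholding at once, this policy gains at most $1-\kappa\mathbb E\tau$, and the optimal policy gains at least $0$. By (2), $\kappa\mathbb E\tau-1\le C\delta(\mathbb E\tau+1)$. For small $\delta$ this gives $\mathbb E\tau\le3/\kappa$. Now apply (2) and Lemma A.1. □

For $m=1$ the boundaries are numbers in $[-T,T]$. For $d\ge1$, Bronshtein's theorem states that uniformly bounded, uniformly Lipschitz convex functions on $\mathbb X$ have entropy $O(\delta^{-d/2})$ at radius $\delta$. Sending the nearest elements of finite nets gives

$$\mathcal B_\infty^{\mathcal G}=O(\log(1/\varepsilon))\quad(m=1),\qquad \mathcal B_\infty^{\mathcal G}=O(\varepsilon^{-d/2})\quad(m\ge2).\tag{5}$$

### A.3 Describing a boundary by values on a known surface

For a boundary $\beta$ and a function $\phi$ from (3), put $\phi^\beta(x)=\phi(x,\beta(x))\pm\beta(x)$. Use the plus sign for convex $\beta$ and the minus sign for concave $\beta$. Since $\phi+t$ is nondecreasing in $t$ and $\phi-t$ is nonincreasing, $\phi^\beta$ is convex. It is bounded and $L$-Lipschitz, with constants independent of $\beta$ and $h$. The classes $\mathcal U_h^\beta$ and $\mathcal V_h^\beta$ obey the recursion in (3). Set

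$$E_h(\delta)=\sup_\beta\mathcal H(\mathcal U_h^\beta,\mathbb X,\delta).$$

**Lemma A.3 (Successive refinement).** *For small $\delta$, the boundaries with $h$ rounds left have entropy at most $C\log(1/\delta)\,[E_h(c\delta)+\log(1/\delta)]$ at radius $\delta$. The constants do not depend on $h$.*

*Proof.* Consider a family of functions $G$ of the same type whose boundaries have diameter at most $r$. Fix one of these boundaries, $\beta_0$. Split the family into classes within which the functions $G(x,\beta_0(x))$ differ by at most $s_0r/2$. The logarithm of the number of classes is at most $E_h(s_0r/8)+C\log(2+1/r)$.

Take two members of one class, fix $x$, and let $e_i=\beta_i(x)-\beta_0(x)$. By (4), $|s_1e_1-s_2e_2|\le s_0r/2$ for some $s_1,s_2\in[s_0,1]$. If $e_1$ and $e_2$ have opposite signs, then $|e_1-e_2|\le r/2$. Otherwise assume $|e_1|\ge|e_2|$. Then $|e_2|\ge s_0|e_1|-s_0r/2$, so $|e_1-e_2|\le(1-s_0/2)r$.

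Each split thus reduces the diameter bound by a fixed factor. Starting from $r=2T$, we reach $\delta$ after $O(\log(1/\delta))$ splits. □

## B UPPER BOUNDS

Fix $d\ge2$ and a boundary $\beta$, and drop the superscript $\beta$. Fix a small $\delta$. Every set $\Omega$ below is a subset of a grid of mesh $\delta$ in $\mathbb X$, and all scales lie between $\delta^C$ and $C$. The symbol $\lesssim$ hides constants and powers of $\log(1/\delta)$. Bounds on the full grid extend to $\mathbb X$ by the Lipschitz property.

A class *shatters* $y_1,\dots,y_n$ with margin $a$ if there are levels $t_i$ such that, for every sign vector $\epsilon$, some member $f$ has $\epsilon_i(f(y_i)-t_i)\ge a$ for all $i$. We use the following bound of Alon et al. (1997). If a uniformly bounded class shatters at most $n$ points of $\Omega$ with margin $a/4$, then

$$\mathcal H(\mathcal F,\Omega,a)\le C(1+n)\log^2(2+|\Omega|/a).\tag{6}$$

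### B.1 Cells on which a convex function is nearly affine

A vector $q$ is an *$\eta$-subgradient* of $\phi$ at $y$ if $\phi(y')\ge\phi(y)+q\cdot(y'-y)-\eta$ on $\mathbb X$. The *Jensen sum* of $f$ at $z_1,\dots,z_n$ is $\sum_if(z_i)-nf(\bar z)$, where $\bar z$ is the mean of the points.

The next lemma combines Dudley's (1974) construction with a hitting-set argument in the spirit of Arya et al. (2012).

**Lemma B.1 (Cells).** *Let $\rho\le1$. There is a list of partitions of $\Omega$, each with at most $N$ cells of diameter at most $C_1\rho$, such that the logarithm of the list's length is $\lesssim N$. For every convex $L$-Lipschitz $f$ in a fixed bounded range, some listed partition has the following property: the Jensen sum of $f$ at any $d+2$ or fewer points of one cell is at most $C_1\rho^2$. One may take:*

*(a) $N\le C\rho^{-d}$ in general;*

*(b) $N\lesssim\rho^{1-d}/\sigma$, if some convex $L$-Lipschitz $\phi_0$ has, at every $y\in\Omega$, a segment of length $\sigma$ consisting of $\rho^2$-subgradients of norm at most $L$.*

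*Proof.* Take $\phi_0=0$ in (a). Put

$$\Phi=f+\phi_0+|y|^2/2,\qquad m_q=\min_{y\in\mathbb X}\{\Phi(y)-q\cdot y\},\qquad e_q(y)=\Phi(y)-q\cdot y-m_q\ge0.$$

Let $q_1$ be a subgradient of $f$ at $y$ with $|q_1|\le L$, and let $q_2$ be a $\rho^2$-subgradient of $\phi_0$ at $y$. Completing the square gives

$$e_q(y)\le\rho^2+|q-q_1-q_2-y|^2/2.$$

Consider the $O(\rho^{-d})$ points of $\rho\mathbb Z^d$ in a large fixed ball. For every $y$, at least one of them satisfies $e_q(y)\le C\rho^2$. In case (b), at least $c\sigma/\rho$ of them do. A random sample of $C\rho^{1-d}\sigma^{-1}\log(2|\Omega|)$ lattice points then serves every $y\in\Omega$ with positive probability. In either case we obtain $N$ slopes.

Round each $m_q$ to a multiple $\hat m_q$ of $\rho^2$. Assign $y$ to a slope maximizing $q\cdot y+\hat m_q$, with a fixed tie rule. The slopes and rounded intercepts determine the partition, which bounds the list.

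The cell of $q$ lies in $\{e_q\le C\rho^2\}$. This set has diameter $O(\rho)$ because $e_q$ is nonnegative and $1$-strongly convex. Since $e_q-f$ is convex, a Jensen sum of $f$ is at most that of $e_q$, which is $O(\rho^2)$. □

Now fix any partition whose cells have diameter at most $C_1\rho$. In each cell, choose points $v_0,\dots,v_r$ spanning a simplex of largest volume in the cell's affine hull. By Cramer's rule, each point of the cell is $y=\sum_i\theta_iv_i$ with $\sum_i\theta_i=1$ and $|\theta_i|\le1$. Call $(y,v_0,\dots,v_r)$ the *stencil* of $y$, and define the residual

$$\mathsf R\phi(y)=\phi(y)-\sum_i\theta_i\phi(v_i).$$

Let $\mathsf J_y\phi$ be the Jensen sum on the stencil. The operator $\mathsf R$ annihilates affine functions. Hence every affine $\psi\le\phi$ satisfies

$$|\mathsf R\phi(y)|\le\sum_{z\text{ in the stencil}}(\phi-\psi)(z).\tag{7}$$

For convex $L$-Lipschitz $\phi$, a supporting plane at the stencil's mean gives $|\mathsf R\phi(y)|\le\mathsf J_y\phi\le C\rho$. Define

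$$\mathcal R_h=\{\mathsf Rf:\ f\in\mathcal U_h,\ \mathsf J_yf\le C_1\rho^2\text{ for all }y\in\Omega\}.$$

A member of $\mathcal U_h$ is described by its partition, its rounded values at the vertices, and its residual. A member of $\mathcal V_h$ also needs one rounded posterior. For $\mathcal F\in\{\mathcal U_h,\mathcal V_h\}$ we therefore have

$$\mathcal H(\mathcal F,\Omega,2a)\lesssim N+\max_{\text{listed partitions}}\mathcal H(\mathcal R_h,\Omega,a).\tag{8}$$

The last term is zero when $a\ge C_1\rho^2$.

### B.2 Sampling the residual

We apply Maurey's empirical method (Pisier, 1981) at every scale.

**Lemma B.2 (Sampling).** *With $e(s)=1+\mathcal H(\mathsf R\mathcal V_{h-1},\Omega,s)$,*

$$\mathcal H(\mathcal R_h,\Omega,a)\lesssim a^{-2}\sup_{a/12\le s\le C\rho}s\min(s,\rho^2)\,e(s)\qquad(a<C_1\rho^2).$$

*Proof.* Let $f=\mathbb E\phi-\kappa$ satisfy the condition defining $\mathcal R_h$, and put $r=\mathsf R\phi$. Then $\mathsf Rf=\mathbb Er$ and

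$$\mathbb E|r(y)|\le\mathbb E\,\mathsf J_y\phi=\mathsf J_yf\le C_1\rho^2.$$

For $s=2^ia/12$, take an element within $s$ of $r$ from a smallest $s$-net. Set its entries of size at most $2s$ to zero, and call the result $r_s$. Then $|r_s-r|\le3s$, and $r_s(y)=0$ whenever $|r(y)|\le s$. In particular $r_s=0$ once $s\ge C\rho$.

The increment $r_s-r_{2s}$ takes at most $\exp(2e(s))$ values and is bounded by $9s$. By Markov's inequality, its second moment at each point is at most $Cs\min(s,\rho^2)$.

Let $n$ be the number of scales. Bernstein's inequality and a union bound over $\Omega$ show that the increment's mean is within $a/(2n)$ of an average of

$$\lesssim\ s\min(s,\rho^2)/a^2+s/a$$

of its values. The second term is at most a constant times the first. The sum of these averages over all scales is within $a$ of $\mathsf Rf$. Counting the possible averages proves the lemma. □

### B.3 Induction on the number of rounds

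**Proposition B.3.** *For each fixed $h\ge1$, uniformly in $\Omega$ and in the partition,*

$$\mathcal H(\mathcal R_h,\Omega,a)\lesssim\rho^{p_h}a^{-2},\qquad 
\mathcal H(\mathcal U_h,\Omega,a)+\mathcal H(\mathcal V_h,\Omega,a)\lesssim a^{-\gamma_h}.$$

*Proof.* The first bound implies the second, by (8) and Lemma B.1(a) with $\rho=\min\{1,a^{2/(d+p_h)}\}$.

For $h=1$, the class $\mathcal V_0$ has a bounded finite-dimensional Lipschitz parametrization. Thus $e(s)\lesssim1$, and Lemma B.2 gives $\rho^3a^{-2}$.

Assume the result for $h$, and write $p=p_h$ and $\gamma=\gamma_h$. We apply Lemma B.2 at level $h+1$. Since $\|\mathsf R\phi\|_\infty\le(d+2)\|\phi\|_\infty$, we have $e(s)\lesssim s^{-\gamma}$.

*Case $d\ge3$.* Here $1\le\gamma\le2$, so $s\min(s,\rho^2)s^{-\gamma}$ is largest at $s=\rho^2$. Its value there is $\rho^{4-2\gamma}=\rho^{4p/(d+p)}$, as required.

*Case $d=2$.* Here $2<p\le3$ and $\gamma<1$. Put $\rho_1=\rho^{2/p}$. It suffices to prove

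$$s\,e(s)\lesssim\rho/\rho_1,\tag{9}$$

because the supremum in Lemma B.2 is then $\lesssim\rho^{3-2/p}$. For $s\le\rho\rho_1$, inequality (9) follows from $s^{1-\gamma}\le(\rho\rho_1)^{1-\gamma}=\rho/\rho_1$.

Let $s>\rho\rho_1$, and suppose $\mathsf R\mathcal V_h$ shatters $n$ points with margin $s/4$. Let $\Omega'$ be the union of their stencils. The $2^n$ shattering functions in $\mathcal V_h$ are $s/8$-separated on $\Omega'$. Hence

$$n\ln2\le\mathcal H(\mathcal V_h,\Omega',s/20).\tag{10}$$

We next show that Lemma B.1(b) applies to $\Omega'$. Choose each sign to agree with the sign of the corresponding level. This gives $\phi_0\in\mathcal V_h$ with $|\mathsf R\phi_0|\ge s/4$ at all $n$ points.

Let $z\in\Omega'$, and let $q$ be a subgradient of $\phi_0$ at $z$ with $|q|\le L$. By (7), $\phi_0$ exceeds the corresponding supporting plane by at least $s/16$ at some point $z'$ of the same stencil. Take a subgradient $q'$ at $z'$ with $|q'|\le L$. Then

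$$s/16\le\zeta:=(q'-q)\cdot(z'-z)\le C_1\rho\,|q'-q|.$$

The vector $q'$ is a $\zeta$-subgradient at $z$, so $q+\theta(q'-q)$ is a $\theta\zeta$-subgradient for $0\le\theta\le1$. For each $\eta\le s/16$, the $\eta$-subgradients at $z$ therefore contain a segment of length $\eta/(C_1\rho)$.

Take $\eta=c_2s$, with $c_2\le\min\{1/16,\,1/(40C_1)\}$ small enough that $\eta\le1$. Apply Lemma B.1(b) on $\Omega'$ at scale $\rho_2=\max\{\rho_1,\sqrt\eta\}$. It gives

$$N\lesssim\rho/(s\rho_2)\le\rho/(s\rho_1).$$

Now use (8) with $a=s/40$. If $\rho_2=\sqrt\eta$, the residual term is zero. Otherwise the induction hypothesis makes it $\lesssim\rho_1^p/s^2=\rho^2/s^2\le\rho/(s\rho_1)$. By (10), $n\lesssim\rho/(s\rho_1)$, and (6) yields (9). □

Proposition B.3 gives $E_h(\delta)\lesssim\delta^{-\gamma_h}$. Since $\gamma_h\le\gamma_H$ for $h\le H$, Lemmas A.2 and A.3, together with (5), prove the upper bounds in Theorem 4.2.

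### B.4 A bound independent of the horizon

For $\lambda\ge0$ we have $0\le V_j\le1$. From any history, an optimal policy therefore buys at most $1/\kappa$ further rounds in expectation. Repeated use of Markov's inequality gives $\Pr(\tau>i\lceil2/\kappa\rceil)\le2^{-i}$. Truncating the source after $h=O(\log(1/\varepsilon))$ rounds thus changes every $L_X(\lambda)$ by at most $\varepsilon/2$.

We remove one round at a time, as is done for network layers by Neyshabur et al. (2015). For fixed points $y_1,\dots,y_n$ and independent random signs, put $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(y_i)$. Taking mixtures or adding a fixed function leaves this quantity unchanged. By the contraction principle (Ledoux & Talagrand, 1991), taking positive parts cannot increase it.

Hence $\operatorname{Rad}(\mathcal V_0)\le C\sqrt n$. The identity $\max(\phi,U)=\phi+(U-\phi)_+$ gives

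$$\operatorname{Rad}(\mathcal V_h)\le\operatorname{Rad}(\mathcal V_{h-1})+2\operatorname{Rad}(\mathcal V_0).$$

It follows that $\operatorname{Rad}(\mathcal U_h)\le Ch\sqrt n$. Shattering with margin $a$ forces $\operatorname{Rad}\ge na$, so $n\le Ch^2/a^2$. By (6) and Lemmas A.2 and A.3,

$$\mathcal B^{\mathcal G}_\infty(\varepsilon)\le C\varepsilon^{-2}\log^C(1/\varepsilon).\tag{11}$$

## C LOWER BOUNDS

Assume $d\ge1$ until the last subsection, and write $x=(x_1,x')$. A *ridge function* will mean a function $g(x_1+v\cdot x')$ with $v\in[0,3]^{d-1}$, where $g:\mathbb R\to[-1,1]$ is $1$-Lipschitz and $g(s)+s^2/2$ is convex.

### C.1 Building sources with a prescribed value of verification

**Lemma C.1 (Realization).** *There are $\kappa_0,\theta>0$, a posterior $w^-\in K$, and a continuous map $\lambda:[0,1]^d\to(0,\infty)^m$ with $\ell_{w^-}(\lambda(x))<0$, such that the following holds for $\kappa\le\kappa_0$. Let $\mathcal T_h$ consist of the functions*

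$$x\mapsto U_0(\lambda(x))/(\kappa\theta)$$

*arising from $h$-round sources with constant $X_0$ and $W_0=w^-$. The classes $\mathcal T_h$ are convex and increase with $h$. The class $\mathcal T_1$ contains every ridge function, and $f\in\mathcal T_h$ implies $f_+/2\in\mathcal T_{h+1}$.*

*Proof.* For convexity, mix two sources and reveal the choice in $X_1$. For monotonicity, append an uninformative round.

*Coordinates.* Choose $w^*$ in the interior of $K$. Let $\lambda^*$ be the positive multiple of $\mathbf 1$ with $\ell_{w^*}(\lambda^*)=0$. For small $\eta>0$, the point $w^-=(1+\eta)w^*$ is interior and has $\ell_{w^-}(\lambda^*)=-\eta$. Choose a ball $K^-\subset K$ around $w^-$ and a neighborhood $O\subset(0,\infty)^m$ of $\lambda^*$ such that $\ell_w<0$ on $O$ for all $w\in K^-$.

The function $s\ell_w$ depends linearly on $(s,sw)$. This linear map is onto the affine functions of $\lambda$, because $B$ has rank $m$. Every affine function close to $\ell_{w^*}$ therefore equals $s\ell_w$ for some $0<s<2$ and $w\in K$.

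Complete $\ell_{w^*}$ to affine coordinates $(\ell_{w^*},x',t)$ centered at $\lambda^*$, and put $x_1=\ell_{w^*}/\mu$. First scale $x'$ and $t$, and then take $\mu>0$ small. We can arrange that $[0,1]^d\times[-1,1]$ lies in $O$, and that every hinge

$$(x_1+v\cdot x'+v_0t+r)_+,\qquad |v_i|,\,|v_0|,\,|r|\le4d,\tag{12}$$

equals $(s/\mu)(\ell_w)_+$ for some $0<s<2$ and $w\in K$.

*Positive mixtures.* On $[0,1]^d$, let $y=x_1+v\cdot x'+r$ with $v\in[0,3]^{d-1}$ and $r\in[0,1]$. Then $y^2=2\int_0^{3d}(y-u)_+\,du$ is a positive mixture of hinges (12). These squares span the polynomials of degree at most two. Choose a basis among them, and let $q$ be a large multiple of its sum.

A ridge function is a positive mixture of hinges of bounded mass, plus a quadratic polynomial with bounded coefficients. To see this, represent the convex function $g(s)+s^2/2$ on $[0,3d]$ through its second derivative. Adding $q$ makes all basis coefficients of the polynomial positive. Hence, for every ridge function $f$, the sum $q+f$ is a positive mixture of hinges with mass at most $C$.

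Choose $\theta$ so that $0\le\theta q\le1$ on the cube. Let $\lambda(x)$ be the point with coordinates $x$ and $t=1-x_1-\theta q(x)$. There is then a measure $\pi_f$ on $K$, of mass at most $C\kappa/\mu$, such that

$$\int(\ell_w(\lambda(x)))_+\,\pi_f(dw)=\kappa\,[\theta(q+f)+(x_1+t)_+]=\kappa+\kappa\theta f.$$

*Sources.* For small $\kappa$, one atom in $K^-$ completes $\pi_f$ to a probability measure with mean $w^-$. This atom contributes nothing to the integral. Let $X_1=W_1$ have the completed law, and draw $Y$ from $W_1$. Then $U_0(\lambda(x))=\kappa\theta f(x)$.

Finally, let $f\in\mathcal T_h$. Complete $\pi_0$ in the same way to a measure of mass $1/2$ and barycenter $w^-$. Let $X_1$ reveal a posterior according to this measure, with no later information. With the remaining probability $1/2$, let $X_1$ announce that the source realizing $f$ starts. On that branch, $V_1=\kappa\theta f_+$. Thus $U_0=\kappa\theta f_+/2$. □

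### C.2 One round

Fix a large integer $N_1$ and a tolerance $\delta_0=N_1^{-A_0}$, where $A_0$ is an arbitrarily large constant. From now on, $\gtrsim$ and $\approx$ hide constants and powers of $\log N_1$.

Let $\mathcal P_h$ consist of the continuous functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ all of whose translates have uniform distance at most $\delta_0$ from $\mathcal T_h$ on $[0,1]^d$. These classes are closed, convex, increasing and translation invariant. They contain the periodic ridge functions, including the constants in $[-1,1]$. Also, $u\in\mathcal P_h$ implies $u_+/2\in\mathcal P_{h+1}$. Write $\mathcal P_h(a)$ for the members with $\|u\|_\infty\le a$.

Let $\mathbb H_N\subset L^2(\mathbb T^d)$ be the space of real trigonometric polynomials with frequencies in $[-N,N]^d$. Let $\Xi_N$ be a standard Gaussian vector in $\mathbb H_N$, and define the width

$$\omega_N(\mathcal L)=\mathbb E\sup_{u\in\mathcal L}\langle u,\Xi_N\rangle.$$

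We use three standard facts:

- Increasing a Gaussian vector's covariance cannot decrease such an expected supremum, by Jensen's inequality.
- A union of $n$ sets in the $L^2$ ball of radius $a$ has width at most the largest individual width plus $a\sqrt{2\ln n}$, by Gaussian concentration.
- Finite subsets approximate the width of a bounded set, so we may use measurable maximizers with finite range.

**Proposition C.2.** *For $d\ge2$ and each fixed $h$, there are $N_h\approx N_1^{e_h}$ and $a_h\approx N_h^{-(d+p_h)/2}$ such that*

$$\omega_{N_h}(\mathcal P_h(a_h))\gtrsim a_hN_h^{d/2}.$$

*The exponent $e_h\ge1$ depends only on $d$ and $h$. For $d=h=1$, the same holds without logarithmic factors.*

*Proof for $h=1$.* Write $N=N_1$.

If $d=1$, let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. For all signs $\epsilon_i$, the periodic function $u=cN^{-2}\sum_{i=0}^{N-1}\epsilon_i\chi(Nx-i)$ is a ridge function. The projection of $\chi(Nx-i)$ onto $\mathbb H_N$ has squared norm

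$$N^{-2}\sum_{|\nu|\le N}|\hat\chi(\nu/N)|^2\ge c/N.$$

Choosing the best signs gives width at least $cN^{-2}N^{1/2}$.

If $d\ge2$, put $\eta=cN^{-d-3/2}/\sqrt{\log N}$ and

$$u=\eta\sum_{\nu\in\{N,\dots,2N-1\}^d}\epsilon_\nu\cos(2\pi\nu\cdot x),\qquad \epsilon_\nu=\operatorname{sign}\langle\Xi_N,\cos(2\pi\nu\cdot x)\rangle.$$

Let $\chi(x')$ be smooth, compactly supported and equal to $1$ on $[0,2]^{d-1}$. Fourier inversion in $x'$ gives $\chi u=\int g_v(x_1+v\cdot x')\,dv$, where

$$g_v(s)=\eta\operatorname{Re}\sum_\nu\epsilon_\nu\,\nu_1^{d-1}\hat\chi(\nu_1v-\nu')\,e^{2\pi\mathrm i\nu_1s}.$$

For $v\notin[0,3]^{d-1}$ we have $|\nu_1v-\nu'|\ge cN(1+|v|)$. Since $\hat\chi$ decays rapidly, these $v$ contribute less than $\delta_0$ when $N$ is large.

The coefficients of the signs in $g_v''(s)$ have Euclidean norm at most $C\eta N^{d+3/2}$. Apply Hoeffding's inequality on a grid of polynomial size. With probability at least $1/2$,

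$$\sup_{v\in[0,3]^{d-1}}\|g_v''\|_\infty\le3^{-d}\qquad\text{and}\qquad\|u\|_\infty\le a_1:=CN^{-(d+3)/2}.$$

Each $g_v$ is $1$-periodic with mean zero, so the first bound also controls $g_v$ and $g_v'$. The integral over $[0,3]^{d-1}$ is then an average of ridge functions, and $u\in\mathcal P_1(a_1)$. Off this event, use $u=0$. The signs are independent of the absolute values of the Gaussian coefficients, so the width is at least $c\eta N^d\gtrsim a_1N^{d/2}$. □

### C.3 One more round

*Proof of the inductive step in Proposition C.2.* Write $N,a,p$ for $N_h,a_h,p_h$. We use the positive part to move many independent signals to higher frequencies.

**Step 1: a stationary signal.** Convolution with the product Fejér kernel of degree $2N$ preserves $\mathcal P_h(a)$. Its multipliers on $\mathbb H_N$ are at least $2^{-d}$, so it reduces the width by at most that factor. Choose a near-maximizer $u$ in the convolved class against $\Xi=\Xi_N$. Translate the pair by an independent uniform vector. Then $u\in\mathcal P_h(a)\cap\mathbb H_{2N}$, the law of $\Xi$ is unchanged, and

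$$\mathbb E[u(x)\Xi(x)]=\omega\gtrsim aN^{d/2}\qquad\text{for every }x.$$

**Step 2: carriers.** Choose integers $L,Q$ and a set $I\subset\mathbb Z^d$ as follows, with $c$ small.

- If $d\ge3$, let $L=\lfloor c/(N\sqrt a)\rfloor$, $Q=1$ and $I=3N\{L+1,\dots,2L\}^d$.
- If $d=2$, let $L=Q=\lfloor c/(aN^2)\rfloor$ and $I=\{(\bar N,l\bar N/Q):0\le l<Q\}$. Here $\bar N$ is a multiple of $Q$ in $(2N,4N]$.

In the first case $L\approx N^{(d+p-4)/4}$. In the second, $L\approx N^{(p-2)/2}$, so $Q\le N$ and $\bar N$ exists. Both exponents are positive. Every $\xi\in I$ satisfies $64aQ\xi_1^2\le1$ and $Q\|\xi\|_\infty\le6NL$.

There are $J=L^d$ indices $j=(\xi,i)$ with $\xi\in I$ and $0\le i<Q$. Let $\vartheta_j(x)$ be the fractional part of $\xi\cdot x-i/Q$, and define

$$g_j=a\,[\,32Q\,\vartheta_j(1-\vartheta_j)-3\,].$$

This is a periodic ridge function: its kinks are convex, and its second derivative elsewhere is $-64aQ\xi_1^2\ge-1$. It satisfies $g_j\le-a$ when $\vartheta_j\le1/(16Q)$. It satisfies $g_j\ge a$ when $\vartheta_j$ is at distance at least $1/(4Q)$ from the integers.

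Take independent copies $(u_j,\Xi_j)$ of $(u,\Xi)$, and put $P_j=(-g_j-u_j)_+\in[0,4a]$. Then

$$F=\frac1{4J}\sum_j(g_j+u_j)_+\in\mathcal P_{h+1},\qquad 4F=z+\bar u+\widetilde F.\tag{13}$$

Here $z$ is deterministic, $\bar u=J^{-1}\sum_ju_j$, and $\widetilde F=J^{-1}\sum_j(P_j-\mathbb EP_j)$.

At any given $x$, only $J/Q$ of the $P_j$ can be nonzero. Their Lipschitz constants are polynomial in $N$. Hoeffding's inequality on a fine grid therefore gives

$$\|\widetilde F\|_\infty\le a':=Ca\sqrt{\log N/(QJ)}.\tag{14}$$

By increasing $C$, the failure probability can be made smaller than any fixed power of $1/N$.

**Step 3: a Gaussian test function.** Fix a smooth $\psi$ supported in $[0,1/16]\cup[1/4,1/2]$, with integral $-1$ on the first interval and $+1$ on the second. Then $|\hat\psi(s)|\le C\min(|s|,s^{-2})$. Put $\varphi(\vartheta)=\sqrt Q\,\psi(Q\vartheta)$ on $[0,1)$, and define

$$\Xi^*=\sum_j\varphi(\vartheta_j)\,\Xi_j.$$

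On the first part of the support of $\varphi(\vartheta_j)$ we have $P_j=-g_j-u_j$. On the second part, $P_j=0$. Cross terms have mean zero by independence, so

$$\mathbb E\langle\widetilde F,\Xi^*\rangle=\omega/\sqrt Q\ \gtrsim\ a'\sqrt{JN^d}.\tag{15}$$

We claim that $\Xi^*$ has covariance at most $C$ times the identity. It suffices to show that

$$\Big\|\sum_j\varphi(\vartheta_j)v_j\Big\|_2^2\le C\sum_j\|v_j\|_2^2\qquad(v_j\in\mathbb H_N).\tag{16}$$

The Fourier coefficients of $\varphi$ are $\hat\varphi(q)=Q^{-1/2}\hat\psi(q/Q)$, and $\hat\varphi(0)=0$. The sum on the left of (16) equals

$$\sum_{q\ne0}\hat\varphi(q)\sum_{\xi\in I}e^{2\pi\mathrm iq\xi\cdot x}\,\tilde v_{\xi,q},\qquad \tilde v_{\xi,q}=\sum_{i=0}^{Q-1}e^{-2\pi\mathrm iqi/Q}v_{\xi,i}.$$

The term indexed by $(q,\xi)$ has frequencies in the box $q\xi+[-N,N]^d$.

For $d\ge3$, the boxes with a common $q$ are disjoint. The triangle inequality over $q$ proves (16), since $\sum_q|\hat\varphi(q)|\le C$.

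For $d=2$, boxes with different $q$ are disjoint. Those with a common $q$ overlap at most $1+Q/|q|$ times. The squared norm is therefore at most

$$Q^{-1}\sum_{q\ne0}|\hat\psi(q/Q)|^2(1+Q/|q|)\sum_\xi\|\tilde v_{\xi,q}\|_2^2.$$

The weights $|\hat\psi(q/Q)|^2(1+Q/|q|)$ have bounded sum over each residue class modulo $Q$. Parseval's identity gives $\sum_{q\bmod Q}\|\tilde v_{\xi,q}\|_2^2=Q\sum_i\|v_{\xi,i}\|_2^2$. This proves (16).

Put $N'=7\Theta NL$ for a positive integer $\Theta$. Harmonics with $|q|\le\Theta Q$ lie in $\mathbb H_{N'}$. The remaining part of $\Xi^*$ has expected squared norm at most $CJN^d\Theta^{-3}$. Take $\Theta$ to be of the order of a large power of $\log N$. Restricting to the event (14) and projecting onto $\mathbb H_{N'}$ then loses at most half of (15).

Let $\mathcal L$ be the set of values of $\widetilde F$ on the event (14). Comparison of covariances gives

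$$\omega_{N'}(\mathcal L)\gtrsim a'\sqrt{JN^d}\approx a'N'^{\,d/2}.$$

**Step 4: removing the other terms in (13).** The function $\bar u$ lies in a bounded subset of $\mathbb H_{2N}$. This set has a uniform net of radius $a'N'^{-d}$ and size $\exp(CN^d\log N)$. Write $\mathcal L$ as a union according to the net point nearest to $\bar u$. Passing to the best part loses at most $Ca'\sqrt{N^d\log N}$ in width. This is negligible, because $J$ is at least a positive power of $N$.

By (13), there are now a function $z_0$ with $\|z_0\|_\infty\le1$ and a finite set $\mathcal L'$ of functions bounded by $a'$ such that

$$z_0+\mathcal L'\subset\mathcal P_{h+1},\qquad\omega_{N'}(\mathcal L')\gtrsim a'N'^{\,d/2}.$$

Let $\Phi(\Xi)$ maximize $\langle\cdot,\Xi\rangle$ over $\mathcal L'$, and let $\mathsf T_y$ denote translation by $y$. Define

$$u'=\tfrac12\int_{\mathbb T^d}\mathsf T_{-y}\Phi(\mathsf T_y\Xi_{N'})\,dy.$$

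Averaging translates turns $z_0$ into a constant $\bar z$, so $\bar z+2u'\in\mathcal P_{h+1}$. Averaging this function with the constant $-\bar z$ gives $u'\in\mathcal P_{h+1}(a')$. The law of $\Xi_{N'}$ is translation invariant, so $\mathbb E\langle u',\Xi_{N'}\rangle=\omega_{N'}(\mathcal L')/2$.

**Step 5: exponents.** For $d\ge3$, we have $N'\approx a^{-1/2}\approx N^{(d+p)/4}$ and

$$a'\approx N'^{-2}(N/N')^{d/2}\approx N'^{-(d+4p/(d+p))/2}.$$

For $d=2$, we have $N'\approx N^{p/2}$ and

$$a'\approx aQ^{-3/2}\approx N'^{-(5-2/p)/2}.$$

Both agree with (1). □

### C.4 The first message must carry the detail

**Lemma C.3.** *Suppose $a\le1$ and $\omega_N(\mathcal P_H(a))\ge2\varsigma aN^{d/2}$. There is an $H$-round source with $W_0=w^-$ on which every encoder with $D(Z)+\delta_0\le c\varsigma^4a$ has a first-message alphabet of size $M$ satisfying $\ln M\ge\varsigma^2N^d/8$.*

*Proof.* Write $\Xi=\Xi_N$. Choose $u=u(\Xi)\in\mathcal P_H(a)$ with finite range and $\mathbb E\langle u,\Xi\rangle\ge\varsigma aN^{d/2}$. Let $s$ be independent and uniform on $[-a,a]$, and put $X_0=(\Xi,s)$. Given $X_0$, run a source from Lemma C.1 realizing a function $f$ within $2\delta_0$ of $(u+s)/2$. This choice is measurable, because it mixes finitely many sources with weights affine in $s$.

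At $\lambda(x)$, certifying in round $0$ is worse than withholding. The expected regret in that round is therefore minimized by verifying exactly when

$$\sigma_z(x):=\operatorname{sign}\mathbb E[f(x)\mid Z_0=z]=1,$$

where $\operatorname{sign}0=-1$. By (2) and Lemma A.1, this minimum is at most $D(Z)$. The regret of each choice is $\kappa\theta$-Lipschitz in $f(x)$. Thus, for every $x$,

$$\mathbb E\big[\,|u(x)+s|\ \mathbf 1\{\sigma_{Z_0}(x)\ne\operatorname{sign}(u(x)+s)\}\big]\le\varepsilon':=\frac{2D(Z)}{\kappa\theta}+4\delta_0.$$

Since $\Pr(|u(x)+s|\le r)\le r/a$, the two signs disagree with probability at most $2\sqrt{\varepsilon'/a}$. Averaging over $s$ gives $\mathbb E_s\operatorname{sign}(u+s)=u/a$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\sigma_{Z_0},\Xi\rangle\ge N^{d/2}\big(\varsigma-C(\varepsilon'/a)^{1/4}\big)\ge\varsigma N^{d/2}/2.$$

The $M$ functions $\sigma_z$ are fixed unit vectors. Even for a randomized encoder, the left side is at most $\mathbb E\max_z\langle\sigma_z,\Xi\rangle\le\sqrt{2\ln M}$. □

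### C.5 Completing the proofs

*Proof of Theorem 4.2.* The upper bounds were proved in Appendix B.3.

For $m\ge3$, Proposition C.2 gives the hypothesis of Lemma C.3 with $\varsigma\gtrsim1$. Take $A_0$ large enough that $\delta_0$ is negligible compared with $\varsigma^4a_H$. Choose $N_1$ so that $a_H$ exceeds $\varepsilon$ by a sufficiently large polylogarithmic factor. Then

$$\log M\gtrsim N_H^d\approx a_H^{-\gamma_H}\approx\varepsilon^{-\gamma_H}.$$

For $m=2$, use $\mathcal P_1\subset\mathcal P_H$. No logarithms occur, and $\log M\ge c\varepsilon^{-1/2}$.

For $m=1$, let $X_0=W_0$ be uniform on $K$, and let all later evidence be uninformative. For $\lambda\in[0,\Lambda]$, verifying has regret $\kappa$ and withholding has bounded regret. Replacing verification by withholding thus multiplies the regret in round $0$ by at most a constant. Theorem 4.2 of Anonymous (2026) states that, for immediate decisions under one budget on this source, every randomized $M$-message encoder has frontier error at least $cM^{-2}$. Lemma A.1 now gives $D(Z)\ge c'M^{-2}$.

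It remains to obtain a single source. There are finitely many partitions, so $\kappa_0$ and $w^-$ can be chosen in common. Mix the hard sources for all partitions with $m\ge2$ and all small accuracies $2^{-i}$. Use weights proportional to $i^{-2}$, and include the component's index in $X_0$.

Regret is nonnegative. If the mixture has frontier error at most $\varepsilon$, the least expected regret in round $0$ on component $i$ is therefore at most $Ci^2\varepsilon$ at every penalty. The proof of Lemma C.3 uses only such a bound. Choose the largest $i$ with $Ci^2\varepsilon\le2^{-i}$. Then $2^{-i}=\Theta(\varepsilon\log^2(1/\varepsilon))$, and the lower bound loses only logarithmic factors. □

*Proof of Corollary 4.1.* The upper bounds are (5). For $H=1$ and $m=2$, the mixture above has cost at least $c\,2^{i/2}\ge c'\varepsilon^{-1/2}/\log(1/\varepsilon)$. □

*Proof of Theorem 4.3.* The upper bounds are (5) and (11). For the lower bounds, $\mathcal B^{\mathcal G}_\infty\ge\mathcal B^{\mathcal G}_H$ for every $H$, and $\kappa_0$ does not depend on $H$. Apply Theorem 4.2 and use $\gamma_H(m)\to\min\{d/2,\,2\}$. □
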